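# The Degree of Similarity Determines the Optimal Gaussian Denoising Error, up to Constants and a Small Shift of the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we relate the number of similar patches in a noisy image to the smallest mean squared error with which the patches can be restored. For Gaussian noise of known level, we prove that the growth rate of the degree of similarity with the bandwidth lies between constant multiples of the optimal error at two neighbouring noise levels. This holds for every patch distribution of finite variance. The constants depend on the ratio of bandwidth to noise level but not on the patch size, and both levels tend to the true one as this ratio tends to zero. We also show that Non-Local Means, after a linear correction, approaches the optimal error at a slightly higher noise level, uniformly in the patch size. Both results apply to a single bounded image as its size tends to infinity. The value of the degree of similarity, unlike its growth rate, gives only an upper bound on the error, which we find sharply. For a mixture of Gaussian and impulse noises we give a coarser two-sided bound in terms of clean patches.

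## 1 INTRODUCTION

The aim of this paper is to decide how far the similarity of patches governs the best possible restoration of an image. The question comes from (Hu et al., 2012), where two convergence theorems for the Non-Local Means Filter (NL-means) led the authors to announce that images with a larger degree of similarity are better restored. They later defined this degree as the proportion of noisy patches close to a given one, and supported the statement by experiments (Hu et al., 2014).

We use two noise models. Under Gaussian noise, the original image $u$ is observed as $v(i)=u(i)+\eta(i)$, with independent $\eta(i)\sim N(0,\sigma^2)$. Under mixed noise, each $v(i)$ is then independently replaced, with probability $p<1$, by an impulse drawn from a fixed law, for instance the uniform law on $[0,1]$. The noise parameters are known.

NL-means was shown to be consistent for mixing random fields in (Buades et al., 2005), with the patch size fixed and the bandwidth tending to zero. Rates are known for particular classes of smooth or piecewise smooth images (Arias-Castro et al., 2012; Jin et al., 2012; Maleki et al., 2012). The optimal error has been studied through clusters of similar patches (Chatterjee and Milanfar, 2010), and evaluated numerically from large collections of clean patches (Levin and Nadler, 2011).

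For general distributions, the known links with similarity are of another kind. Probabilities of balls are related to rate-distortion functions (Dembo and Kontoyiannis, 2002). Distances between clean signals bound the mutual information from both sides (Haussler and Opper, 1997), but this is the integral of the optimal error over all larger noise levels (Guo et al., 2005). Localized bounds estimate the error itself from above, again through clean signals (Zhang, 2006; Catoni, 2007). We know of no earlier two-sided estimate from distances between noisy patches that holds for all distributions and all patch sizes.

We first state such an estimate (Section 2). Let $\mathcal E(\sigma)$ be the optimal error, let $h$ be the bandwidth of NL-means, and put $\beta=\sigma^2/(\sigma^2+h^2)$. We define a number $Q$ from the growth of the degree of similarity at the single noise level $\sigma$, and prove that

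$$\frac{(1-\beta)^2}{16}\,\mathcal E(\beta\sigma)\;\le\;Q\;\le\;2\,\mathcal E(\sigma/\beta).\tag{1}$$

The proofs are in Section 3. We then treat clean patches and mixed noise (Section 4), and discuss the parameters and the sharpness of the results (Section 5).

## 2 SIMILARITY THEOREMS FOR NON-LOCAL MEANS

Let $\mathcal N_i$ be the $d\times d$ window centred at $i$, and let $n=d^2$. A *patch distribution* is any probability $\pi$ on $\mathbb R^n$ with finite second moment. It may be the empirical distribution of the patches $u(\mathcal N_i)$ of one image, or the patch law of a random field.

Let $x\sim\pi$ and $y=x+\sigma\xi$, where $\xi$ is a standard Gaussian vector independent of $x$. Let $(x',y')$ be an independent copy of $(x,y)$. The symbols $\mathbb P'$ and $\mathbb E'$ integrate over this copy only. The optimal error is

$$\mathcal E(\sigma)=\min_f\ \mathbb E\|f(y)-x\|^2,$$

where the rule $f$ may depend on $\pi$. It is nondecreasing in $\sigma$.

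The weights of NL-means are $w=e^{-\|y-y'\|^2/(2h^2)}$, with the unnormalized Euclidean norm. The search window is the whole image. As above, $\beta=\sigma^2/(\sigma^2+h^2)$.

**Definition 2.1.** The *degree of similarity* of $y$ at threshold $T$ is $DS(y,T)=\mathbb P'(\|y-y'\|\le T)$. Its smoothed form is the normalizing constant of NL-means,

$$Z_h(y)=\mathbb E'w=\int_0^\infty DS\big(y,h\sqrt{2r}\big)\,e^{-r}\,dr .$$

Its growth rate is

$$A=h^3\frac{\partial}{\partial h}\,\mathbb E\log Z_h(y)=\mathbb E\,\frac{\mathbb E'\big(w\|y-y'\|^2\big)}{\mathbb E'w}.$$

The *similarity slope* is

$$Q=\frac{A-A_0}{(1-\beta)^2},\qquad A_0=n\sigma^2(1-\beta)(2-\beta).$$

Here $A_0$ is the value of $A$ for a constant image. Thus $Q$ measures how much farther a noisy patch lies from its similar patches than it would in pure noise.

**Theorem 2.1.** *Let the noise be Gaussian, and let $n$, $\pi$, $\sigma>0$ and $h>0$ be arbitrary. For $0<\delta\le(1-\beta)/2$ and $\beta\le\rho<\sqrt\beta$,*

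$$\frac{(1-\beta)\,\delta}{8}\ \mathcal E\Big(\frac{\sigma}{\sqrt{1+\delta}}\Big)\;\le\;Q\;\le\;\frac{2\beta(1-\rho)}{\beta-\rho^2}\ \mathcal E\Big(\frac\sigma\rho\Big).\tag{2}$$

The choices $\delta=(1-\beta)/2$ and $\rho=\beta$ give (1). More generally, the left side can use any noise level below $\sigma$, and the right side any level above $\sqrt{\sigma^2+h^2}$. For $h<\sigma$ this window cannot be narrowed (Proposition 5.1).

We next consider the filter itself, $\mathrm{NL}(y)=\mathbb E'(wy')/\mathbb E'w$. On a constant image it keeps the fraction $\beta$ of the noise of $y$. We therefore set

$$\hat x=\frac{\mathrm{NL}(y)-\beta y}{1-\beta},\qquad R=\mathbb E\|\hat x-x\|^2 .$$

This is the formula of (Miyasawa, 1961) applied to the density proportional to $Z_h$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, the upper bound in (2) also holds for $R$. If $h<\sigma$, then*

$$\mathcal E(\sigma)\;\le\;R\;\le\;\Big(1+\frac h\sigma\Big)\,\mathcal E\Big(\frac{\sigma^2+h^2}{\sigma-h}\Big).\tag{3}$$

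*If $h\ge\sigma$, then $\mathcal E(\sigma)\le R\le Q$, and $R=Q$ when $h=\sigma$.*

The last assertion is a form of the identity of (Leung and Barron, 2006), which was brought to NL-means in (Salmon and Le Pennec, 2009). The new point is the comparison with the optimal error, with no dependence on $n$ or $\pi$.

These quantities have empirical versions. Given $u:\mathbb Z^2\to[0,1]$, let $I_N=\{0,\dots,N-1\}^2$, and let $\pi_N$ be the empirical distribution of the patches $u(\mathcal N_i)$, $i\in I_N$. Then $\mathcal E_{\pi_N}$ is the least expected error of a patch rule chosen with knowledge of $u$.

Define $Q_N$ and $R_N$ by taking $(x,y)=(u(\mathcal N_i),v(\mathcal N_i))$ and $y'=v(\mathcal N_j)$, and replacing $\mathbb E$ and $\mathbb E'$ by averages over $i$ and $j$ in $I_N$. The number $Q_N$ is computed from the noisy image alone.

**Theorem 2.3.** *Let the noise be Gaussian, and fix $d$, $\sigma$ and $h$.*

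*(a) For every $u:\mathbb Z^2\to[0,1]$, almost surely $Q_N-Q(\pi_N)\to0$ and $R_N-R(\pi_N)\to0$ as $N\to\infty$.*

*(b) Let $u$ be a stationary ergodic field with values in $[0,1]$, independent of the noise. Let $\mathcal E_\infty(\sigma)=\mathbb E\big(u(0)-\mathbb E[u(0)\mid v]\big)^2$ be the optimal error per pixel given the whole noisy image. Then $Q_N/d^2$ and $R_N/d^2$ converge almost surely to constants $q_d$ and $r_d$, and*

$$\frac{(1-\beta)^2}{16}\mathcal E_\infty(\beta\sigma)\le\liminf_{d\to\infty}q_d\le\limsup_{d\to\infty}q_d\le2\,\mathcal E_\infty(\sigma/\beta),$$

$$\lim_{h\to0}\ \limsup_{d\to\infty}\ r_d=\mathcal E_\infty(\sigma).$$

In the last formula the patch size tends to infinity before the bandwidth tends to zero. No mixing is assumed.

We finally return to the value of the degree of similarity. For $\tau>0$, consider the exponent of its geometric mean,

$$J_\tau=-\frac1n\,\mathbb E\log DS\big(y,\sigma\sqrt{\tau n}\big).$$

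The threshold of (Hu et al., 2014) corresponds to $\tau\to2$ as $n\to\infty$; that paper takes an arithmetic mean instead. Put $\psi(r)=r$ for $r\le1$ and $\psi(r)=1+\log r$ for $r\ge1$, and define

$$g_\tau(S)=\frac12\,\sup_{t>0}\Big\{-\frac\tau t+\log\frac{1+t}{t}+\psi\Big(\frac S{1+t}\Big)\Big\}.$$

**Theorem 2.4.** *Let the noise be Gaussian, and put $S=\big(1-\mathcal E(\sigma)/(n\sigma^2)\big)^{-1}$.*

*(a) For every $n$ and $\pi$, we have $J_\tau\ge g_\tau(S)$.*

*(b) For every $S_0>1$ there are distributions on $\mathbb R^n$ with $S\to S_0$ and $J_\tau\to g_\tau(S_0)$ as $n\to\infty$.*

*(c) For every $n$ there are distributions with $J_\tau$ arbitrarily large and $\mathcal E(\sigma)$ arbitrarily small.*

The function $g_2$ is nondecreasing, positive for $S>1$, and equivalent to $(S-1)^2/12$ as $S\to1$. Hence

$$\mathcal E(\sigma)\le(1+o(1))\,n\sigma^2\sqrt{12J_2}\qquad\text{as }J_2\to0,$$

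uniformly in $n$, and the constant 12 is optimal. So a large degree of similarity does guarantee a good restoration. By (c), it does not rank images by their optimal error. The slope $Q$ does, to the precision of (2).

## 3 PROOFS OF THE THEOREMS

By scaling we take $\sigma=1$. For a probability $\nu$ on $\mathbb R^n$, write $\nu[g]=\int g(x')\,\nu(dx')$. We write $\mathrm{KL}$ for the Kullback-Leibler divergence, and use the Gibbs inequality

$$\log\pi[e^g]\ge\nu[g]-\mathrm{KL}(\nu\|\pi),\tag{4}$$

which is an equality for $\nu\propto e^g\pi$.

Let $m(\gamma)=\mathcal E(\gamma^{-1/2})$, a nonincreasing function. Let $\mathcal I(\gamma)$ be the mutual information between $x$ and $\sqrt\gamma\,x+\xi$. For every $\pi$ of finite second moment (Guo et al., 2005),

$$\mathcal I(\gamma)=\frac12\int_0^\gamma m(r)\,dr.\tag{5}$$

### 3.1 Two Families of Weights

Put

$$U(x')=\tfrac12\|x'-x\|^2-\langle\xi,x'-x\rangle=\tfrac12\big(\|y-x'\|^2-\|\xi\|^2\big),\qquad \mu\propto e^{-\beta U}\pi .$$

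The probability $\mu$ depends on $(x,\xi)$ only through $y$.

Weight the law of $(x',y')$ by $w$ and complete the square. Then $x'$ has law $\mu$. Given $x'$, the vector $y'$ is Gaussian with mean $x'+\beta(y-x')$ and covariance $(1-\beta)\mathrm{Id}$. Consequently,

$$Z_h(y)=(1-\beta)^{n/2}\,\pi\big[e^{-\beta\|y-x'\|^2/2}\big],\qquad \hat x=\mu[x'],\qquad Q=2\,\mathbb E\mu[U].\tag{6}$$

Weighting by a decreasing function of $\|y-x'\|$ lowers the mean of $\|y-x'\|^2$. Thus $\mu[\|y-x'\|^2]\le2\|y\|^2+2\pi[\|x'\|^2]$. This gives the integrability needed below.

Let $V=\mathbb E\mu[\|x'-\hat x\|^2]$. The Jacobian of $\hat x$ with respect to $y$ is $\beta$ times the covariance matrix of $\mu$. Gaussian integration by parts therefore gives

$$\mathbb E\mu[\|x'-x\|^2]=R+V,\qquad \mathbb E\mu[\langle\xi,x'-x\rangle]=\beta V,\qquad Q=R+(1-2\beta)V.\tag{7}$$

For $\rho>0$, let $\nu_\rho$ be the conditional law of $x$ given $\rho x+\xi$, with the same $\xi$ as in $y$:

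$$\nu_\rho\propto\exp\big(-\tfrac12\rho^2\|x'-x\|^2+\rho\langle\xi,x'-x\rangle\big)\,\pi .$$

We have the following standard identities (see Nishimori, 2001):

$$\mathbb E\nu_\rho[\|x'-x\|^2]=2m(\rho^2),\quad \mathbb E\nu_\rho[\langle\xi,x'-x\rangle]=\rho\,m(\rho^2),\quad \mathbb E\,\mathrm{KL}(\nu_\rho\|\pi)=\mathcal I(\rho^2).\tag{8}$$

For the first, $x$ and $x'\sim\nu_\rho$ are conditionally independent with the same law. For the second, write $\xi=(\rho x+\xi)-\rho x$. The error $\nu_\rho[x']-x$ is orthogonal to every square integrable function of $\rho x+\xi$, and its mean scalar product with $x$ is $-m(\rho^2)$. The third is the definition of mutual information.

### 3.2 The Upper Bounds

**Lemma 3.1.** *For every $\rho>0$,*

$$(\beta-\rho^2)(R+V)+2\beta(\rho-\beta)V\le2\beta(1-\rho)\,m(\rho^2).\tag{9}$$

*Proof.* Up to a term that does not depend on $x'$,

$$\log\frac{d\mu}{d\nu_\rho}=-\tfrac12(\beta-\rho^2)\|x'-x\|^2+(\beta-\rho)\langle\xi,x'-x\rangle .$$

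Its integral against $\mu-\nu_\rho$ equals $\mathrm{KL}(\mu\|\nu_\rho)+\mathrm{KL}(\nu_\rho\|\mu)\ge0$. Taking expectations and using (7) and (8), we get

$$-\tfrac12(\beta-\rho^2)\big(R+V-2m(\rho^2)\big)+(\beta-\rho)\big(\beta V-\rho\,m(\rho^2)\big)\ge0 .$$

This is (9). ∎

For $\beta\le\rho<\sqrt\beta$, the second term on the left of (9) is nonnegative. Both $Q$ and $R$ are at most $R+V$. This proves the upper bound in (2) for both.

*Proof of Theorem 2.2.* The inequality $R\ge\mathcal E(1)$ holds by definition. If $h\ge1$, then $\beta\le1/2$, and the assertions follow from (7).

Let $h<1$. The total coefficient of $V$ in (9) is $\beta(1-\beta)-(\beta-\rho)^2$. It vanishes for

$$\rho=\beta-\sqrt{\beta(1-\beta)}=\frac{1-h}{1+h^2}>0 .$$

For this $\rho$ we have $\beta-\rho^2=2\beta(\beta-\rho)$. So (9) becomes

$$R\le\frac{1-\rho}{\beta-\rho}\,m(\rho^2)=(1+h)\,m(\rho^2),$$

which is (3). ∎

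### 3.3 The Lower Bound

When $h<1$, formula (7) expresses $Q$ as a difference, and gives no useful lower bound. We work instead with

$$\Delta(\pi)=\mathbb E\,\mathrm{KL}(\nu_1\|\mu).$$

**Lemma 3.2.** *For $0<\rho\le1$,*

$$\frac12\int_{\rho^2}^1m(\gamma)\,d\gamma-\beta(1-\rho)\,m(\rho^2)\;\le\;\Delta(\pi)\;\le\;\frac{1-\beta}{2}\,Q .$$

*Proof.* Let $F(b)=\mathbb E\log\pi[e^{-bU}]$. By (8),

$$\mathbb E\nu_\rho[U]=(1-\rho)\,m(\rho^2),$$

and in particular $\mathbb E\nu_1[U]=0$. Since $\nu_1\propto e^{-U}\pi$, it follows that $F(1)=-\mathcal I(1)$ and $\Delta(\pi)=F(\beta)-F(1)$.

Applying (4) with $\nu=\nu_\rho$ gives

$$F(\beta)\ge-\beta(1-\rho)\,m(\rho^2)-\mathcal I(\rho^2).$$

Together with (5), this proves the left inequality. The right one follows from

$$0\le\mathbb E\,\mathrm{KL}(\mu\|\nu_1)=(1-\beta)\,\mathbb E\mu[U]-\Delta(\pi).\qquad∎$$

The left side in Lemma 3.2 is useful only if $m$ is nearly constant on $[\rho^2,1]$. This can fail, because the optimal error may drop abruptly just before $\gamma=1$. The next lemma lets us move the interval to the right. Revealing an extra observation is a familiar device (Montanari, 2008; Eldan, 2013). What we need is that it can only decrease $\Delta$.

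**Lemma 3.3.** *For $\gamma\ge1$ and $0<\lambda<1$,*

$$\Delta(\pi)\ge\frac\lambda2\Big(m(\gamma+\lambda)-\frac{\beta}{1-\lambda/2}\,m(\gamma)\Big).\tag{10}$$

*Proof.* Put $\rho=\sqrt{1-\lambda}$ and $\gamma_0=\gamma-\rho^2>0$. Let $z=\sqrt{\gamma_0}\,x+\zeta$, where $\zeta$ is a new independent standard Gaussian vector. Let $\pi_z$ be the conditional law of $x$ given $z$.

Fix $y$, and let $P(dz\mid x')$ be the law of $\sqrt{\gamma_0}\,x'+\zeta$. The two joint laws

$$\nu_1(dx')\,P(dz\mid x')\qquad\text{and}\qquad\mu(dx')\,P(dz\mid x')$$

have divergence $\mathrm{KL}(\nu_1\|\mu)$. Their conditional laws given $z$ are proportional to $e^{-\|y-x'\|^2/2}\pi_z$ and $e^{-\beta\|y-x'\|^2/2}\pi_z$. These are the measures $\nu_1$ and $\mu$ formed from $\pi_z$.

Under the first joint law, $z$ has its true conditional distribution given $y$. Also, given $z$, the pair $(x,y)$ follows the Gaussian model with patch distribution $\pi_z$. The chain rule for the divergence, averaged over $y$, therefore gives

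$$\Delta(\pi)\ge\mathbb E\,\Delta(\pi_z).$$

Independent Gaussian observations add their signal-to-noise ratios, so $\mathbb E\,m_{\pi_z}(r)=m(r+\gamma_0)$. Applying Lemma 3.2 to each $\pi_z$ and averaging, we obtain

$$\Delta(\pi)\ge\frac12\int_\gamma^{\gamma+\lambda}m(r)\,dr-\beta(1-\rho)\,m(\gamma).$$

The integral is at least $\lambda\,m(\gamma+\lambda)$, and $1-\rho=\lambda/(1+\rho)\le\lambda/(2-\lambda)$. This proves (10). ∎

*Proof of Theorem 2.1.* Only the lower bound remains. Put

$$\varepsilon=1-\beta,\qquad\theta=1-\varepsilon/4,\qquad m_*=m(1+\delta).$$

We may assume $m_*>0$. Since $m$ is monotone and finite, the sets

$$H_k=\{\gamma\in[1,1+\delta]:\ \theta^{-k}m_*\le m(\gamma)<\theta^{-k-1}m_*\},\qquad k\ge0,$$

are intervals, possibly empty, which partition $[1,1+\delta]$.

Suppose that $\gamma$ and $\gamma+\lambda$ belong to $H_k$, with $\lambda>0$. Then $m(\gamma+\lambda)\ge\theta\,m(\gamma)$. Moreover $\lambda\le\delta\le\varepsilon/2$, so

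$$\frac{\beta}{1-\lambda/2}\le\frac{1-\varepsilon}{1-\varepsilon/4}\le1-\frac{3\varepsilon}4 .$$

By (10),

$$\Delta(\pi)\ge\frac{\lambda\varepsilon}4\,m(\gamma)\ge\frac{\lambda\varepsilon}4\,\theta^{-k}m_* .$$

The length of $H_k$ is therefore at most $4\Delta(\pi)\theta^k/(\varepsilon m_*)$. Summing over $k$ gives

$$\delta\le\frac{16\,\Delta(\pi)}{\varepsilon^2m_*}.$$

By Lemma 3.2, $Q\ge2\Delta(\pi)/\varepsilon\ge\varepsilon\delta m_*/8$. ∎

### 3.4 A Single Image

*Proof of Theorem 2.3.* Let $G$ be the standard Gaussian law on $\mathbb R^n$, and let $\Gamma_N$ be the empirical law of the pairs $(u(\mathcal N_i),\eta(\mathcal N_i))$, $i\in I_N$. The formulas for $Q$ and $R$ make sense for any law of $(x,\xi)$ with finite second moment. At $\Gamma_N$ they give $Q_N$ and $R_N$.

We first check that these two functionals are continuous under weak convergence together with convergence of second moments. For $y$ in a compact set, the functions $w$, $wy'$ and $w\|y-y'\|^2$ of $y'$ are uniformly bounded and uniformly Lipschitz. Their integrals thus converge locally uniformly in $y$, and the limit of $\mathbb E'w$ is positive and continuous. Furthermore,

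$$\|\mathrm{NL}(y)-y\|^2\le\frac{\mathbb E'(w\|y-y'\|^2)}{\mathbb E'w}\le2\|y\|^2+2\,\mathbb E'\|y'\|^2 .$$

This gives uniform integrability in the outer expectation, and continuity follows.

Let $f(x,\xi)$ be bounded and Lipschitz, or equal to $\|\xi\|^2$. Then $\int f\,d\Gamma_N-\int f\,d(\pi_N\otimes G)$ is an average of $N^2$ centred variables with bounded fourth moments. Families of these variables carried by disjoint sets of pixels are independent. The average therefore has fourth moment $O(N^{-4})$, and tends to zero almost surely. This holds simultaneously for $\|\xi\|^2$ and for a countable convergence-determining family of functions $f$.

On this event, take any subsequence. By compactness, it has a further subsequence along which $\pi_N$ converges weakly to some $\pi$. Both $\Gamma_N$ and $\pi_N\otimes G$ then converge to $\pi\otimes G$, with second moments. Continuity proves (a).

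In (b), the ergodic theorem shows that $\pi_N$ converges almost surely to the law $\pi^{(d)}$ of $u(\mathcal N_0)$. So $q_d=Q(\pi^{(d)})/d^2$ and $r_d=R(\pi^{(d)})/d^2$.

At any noise level, each pixel contributes at least $\mathcal E_\infty$ to $\mathcal E_{\pi^{(d)}}$. A pixel at distance at least $k$ from the border of the patch contributes at most the optimal error for a window of radius $k$. By martingale convergence, the latter tends to $\mathcal E_\infty$ as $k\to\infty$. Hence $\mathcal E_{\pi^{(d)}}/d^2\to\mathcal E_\infty$, and (1) gives the bounds on $q_d$.

Finally, $\mathcal E_\infty$ is the infimum of the risks of bounded continuous rules using finitely many pixels. Each such risk is continuous in the noise level. So $\mathcal E_\infty$ is upper semicontinuous and, being nondecreasing, right-continuous. The assertion on $r_d$ now follows from (3). ∎

### 3.5 The Value of the Degree of Similarity

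*Proof of Theorem 2.4.* (a) The Fisher information of $y$ equals $\mathbb E\|\mathbb E[\xi\mid y]\|^2=n-\mathcal E(1)=n/S$. By the inequality of (Stam, 1959), the differential entropy of $y$ is therefore at least $\frac n2\log(2\pi eS)$, where $\pi$ in this one formula is the usual constant.

For $T>0$, put

$$K(T)=-\mathbb E\log\pi\big[e^{-\|y-x'\|^2/(2T)}\big].$$

Up to the Gaussian normalizing constant, the function inside the logarithm is a probability density in $y$. Since cross-entropy is at least entropy,

$$K(T)\ge\frac n2\Big(1+\log\frac ST\Big).$$

For $T\ge S$, Jensen's inequality also gives $K(T)\ge(S/T)K(S)\ge nS/(2T)$. Thus $K(T)\ge\frac n2\psi(S/T)$ for all $T$.

For every $t>0$, Markov's inequality gives $DS(y,\sqrt{\tau n})\le e^{\tau n/(2t)}Z_{\sqrt t}(y)$. By (6),

$$nJ_\tau\ge-\frac{\tau n}{2t}+\frac n2\log\frac{1+t}t+K(1+t).$$

Taking the supremum over $t$ proves (a).

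(b) Put $\kappa=\max(1,S_0-\tau)$, and take

$$\pi=\Big(1-\frac1n\Big)N\big(0,(S_0-1)\mathrm{Id}\big)+\frac1n\,N\big(0,(\kappa-1)\mathrm{Id}\big).$$

Then $\mathcal E(1)/n\to1-1/S_0$. The upper estimate comes from the rule $(1-1/S_0)y$, and the lower one from revealing the component of the mixture. Thus $S\to S_0$. Also $\|y\|^2/n\to S_0$ in $L^1$.

With $\xi'$ standard Gaussian,

$$DS(y,\sqrt{\tau n})\ge n^{-1}\,\mathbb P'\big(\|y-\sqrt\kappa\,\xi'\|^2\le\tau n\big).$$

By the Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $-n^{-1}\log$ of the right side converges in probability to $\sup_{t>0}\phi(t)$, where

$$\phi(t)=\frac12\Big\{-\frac\tau t+\log\frac{\kappa+t}t+\frac{S_0}{\kappa+t}\Big\}.$$

Bounding the Gaussian density from below on the ball shows that this random variable is $O(1+\|y\|^2/n)$. It is therefore uniformly integrable, and $\limsup J_\tau\le\sup\phi$.

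The function $\phi$ is concave in $1/t$. There are two cases.

- If $S_0\le1+\tau$, then $\kappa=1$ and $\phi'(S_0-1)\ge0$. The supremum may be restricted to $t\ge S_0-1$, where $\phi$ coincides with the expression defining $g_\tau(S_0)$.
- If $S_0>1+\tau$, then $\phi'(\tau)=0$. The maximum is $\frac12\log(S_0/\tau)$, which is the value of that expression at $t=\tau$.

In both cases $\sup\phi\le g_\tau(S_0)$. Part (a) and the continuity of $g_\tau$ give the reverse bound on $J_\tau$.

(c) Take $\pi$ uniform on $M$ points, and let all their mutual distances tend to infinity. The error of the nearest-point rule tends to zero. The upper limit of $DS(y,\sqrt{\tau n})$ is at most $1/M$. By Fatou's lemma, $\liminf J_\tau\ge(\log M)/n$, and $M$ is arbitrary. ∎

The expansion of $g_2$ quoted in Section 2 follows by putting $b=1/(1+t)$. Including the factor $\frac12$, the expression maximized is at most $(S-1)b/2-3b^2/4$. It equals this quantity up to $O(b^3)$ for small $b$, and the maximum is attained at $b=(S-1)/3$.

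## 4 CLEAN PATCHES AND MIXED NOISE

For other noises we obtain a coarser result, in terms of the smoothed degree of similarity of clean patches. For $a>0$, put

$$\Psi(a)=-\mathbb E\log\pi\big[e^{-a\|x-x'\|^2}\big],\qquad M(a)=\mathbb E\,\frac{\pi\big[\|x-x'\|^2e^{-a\|x-x'\|^2}\big]}{\pi\big[e^{-a\|x-x'\|^2}\big]}.$$

The function $\Psi$ is concave with derivative $M$, so

$$\Psi(b)-\Psi(a)\le(b-a)M(a).\tag{11}$$

The proof below combines an inequality of (Haussler and Opper, 1997) with the localization method of (Zhang, 2006; Catoni, 2007). We add the observation that the resulting upper and lower bounds match.

**Theorem 4.1.** *Let $y$ have density $f_x$ given $x$, and let $\mathcal E_f$ be the optimal error. Suppose that, for all $x,x'$ in the support of $\pi$,*

$$-\log\int\sqrt{f_xf_{x'}}\ \ge\ a_1\|x-x'\|^2,\qquad \mathrm{KL}(f_x\|f_{x'})\le a_2\|x-x'\|^2 .$$

*Then, for $0<a<a_1$ and $b>a_2$,*

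$$\frac{b-a_2}{2b}\,M(b)\;\le\;\mathcal E_f\;\le\;\frac{a_2/2-a}{a_1-a}\,M(a).\tag{12}$$

*Proof.* Let $\Lambda(x')=f_{x'}(y)/f_x(y)$. For $\theta>0$, apply (4) with $\nu\propto e^{-\theta a_2\|x-x'\|^2}\pi$. This measure does not depend on $y$, so averaging gives

$$\mathbb E\log\pi[\Lambda^\theta]\ge-\Psi(\theta a_2).\tag{13}$$

For $\theta=1$, this says that the mutual information $\mathcal I_f$ of $x$ and $y$ is at most $\Psi(a_2)$.

Next apply (4) with $g=-b\|x-x'\|^2$, taking for $\nu$ the conditional law of $x$ given $y$. We get $\Psi(b)\le2b\,\mathcal E_f+\mathcal I_f$. With (11), this yields

$$(b-a_2)M(b)\le\Psi(b)-\Psi(a_2)\le2b\,\mathcal E_f .$$

For the upper bound, let $\tilde\mu\propto\Lambda^{1/2}\pi$, which depends on $y$ only. Let $\lambda=a_1-a$. Jensen's inequality gives

$$\lambda\,\tilde\mu[\|x-x'\|^2]\le\log\pi\big[e^{\lambda\|x-x'\|^2}\Lambda^{1/2}\big]-\log\pi[\Lambda^{1/2}].$$

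We have $\mathbb E(\Lambda^{1/2}\mid x)\le e^{-a_1\|x-x'\|^2}$. By Jensen's inequality again, the first term on the right has expectation at most $-\Psi(a)$. Using (13) and (11),

$$\lambda\,\mathbb E\tilde\mu[\|x-x'\|^2]\le\Psi(a_2/2)-\Psi(a)\le(a_2/2-a)M(a).$$

The rule $\tilde\mu[x']$ has error at most $\mathbb E\tilde\mu[\|x-x'\|^2]$, which proves (12). ∎

For Gaussian noise, $a_1=1/(8\sigma^2)$ and $a_2=1/(2\sigma^2)$. This leaves a window of a factor two in $\sigma$, whereas the window in Theorem 2.1 can be made arbitrarily narrow.

Since $M$ does not depend on the noise, Theorem 4.1 also compares different noises, with no loss depending on $n$.

**Corollary 4.1.** *Let $\pi$ be any distribution on $[0,1]^n$, and let $\mathcal E_{\rm mix}$ be the optimal error under mixed noise with parameters $\sigma>0$ and $p<1$. Then*

$$\mathcal E(\sigma)\;\le\;\mathcal E_{\rm mix}\;\le\;\frac{28}{1-p}\ \mathcal E\Big(\frac{\sqrt{28}\,\max(1,\sigma)}{1-p}\Big).$$

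*Proof.* The left inequality holds because mixed noise can be simulated from Gaussian noise.

For the right one we may assume $\sigma\ge1$. Otherwise, add independent Gaussian noise of variance $1-\sigma^2$ to every pixel. This gives mixed noise with $\sigma=1$ and another impulse law, and does not decrease the optimal error.

Put $q=1-p$, and let $\Phi$ be the standard normal distribution function. Consider two gray levels at distance $r\le1$. By convexity, the divergence between the two noisy laws is at most $qr^2/(2\sigma^2)$. Their total variation distance is

$$\omega=q\big(2\Phi(r/2\sigma)-1\big)\ge0.38\,qr/\sigma ,$$

by the concavity of $\Phi$ on $[0,\infty)$. Their Hellinger affinity is at most $\sqrt{1-\omega^2}\le e^{-\omega^2/2}$.

Divergences add and affinities multiply over pixels. So Theorem 4.1 applies with $a_1=q^2/(14\sigma^2)$ and $a_2=q/(2\sigma^2)$. Taking $a=a_1/2$ gives $\mathcal E_{\rm mix}\le(7/q)M(a)$.

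Now apply the lower bound in (12) to Gaussian noise of variance $1/a=28\sigma^2/q^2$, with $b=a$. It gives $M(a)\le4\,\mathcal E(\sqrt{28}\,\sigma/q)$. ∎

## 5 SHARPNESS AND CHOICES OF PARAMETERS

The bandwidth decides which noise levels are compared. For $h=\sigma$, Theorems 2.1 and 2.2 give

$$\mathcal E(\sigma)\le R=Q\le2\,\mathcal E(2\sigma).$$

A smaller bandwidth narrows the window and weakens the lower constant in (2). The window itself is optimal in the following sense.

**Proposition 5.1.** *Let $n=1$, and fix $\sigma$ and $h$.*

*(a) For every $\sigma'<\sqrt{\sigma^2+h^2}$, the ratios $Q/\mathcal E(\sigma')$ and $R/\mathcal E(\sigma')$ are unbounded over $\pi$.*

*(b) If $h<\sigma$, the infimum over $\pi$ of $Q/\mathcal E(\sigma)$ is zero.*

*Proof.* Take $\sigma=1$.

(a) Let $\gamma=1/\sigma'^2>\beta$, and choose $\kappa\in(\beta,\gamma)$. Let $\pi$ give mass $\alpha=e^{-\kappa a^2/2}$ to the point $a$ and mass $1-\alpha$ to $0$, and let $a\to\infty$.

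When $x=a$,

$$\frac{\mu(\{0\})}{\mu(\{a\})}=\frac{1-\alpha}{\alpha}\,e^{-\beta a^2/2-\beta a\xi}\longrightarrow\infty .$$

This event contributes $(1+o(1))\alpha a^2$ to both $R$ and $Q=2\mathbb E\mu[U]$.

When $x=0$, we have $\mu(\{a\})\le\frac\alpha{1-\alpha}e^{-\beta a^2/2+\beta a\xi}$. The contribution to $Q$ is then $O(\alpha a^2e^{-\beta(1-\beta)a^2/2})$ in absolute value. Hence both $Q$ and $R$ are at least $(1-o(1))\alpha a^2$.

At noise level $\sigma'$, the Chernoff bound shows that the most probable point is wrong with probability at most $\alpha^\lambda e^{-\lambda(1-\lambda)\gamma a^2/2}$, for any $\lambda\in(0,1)$. This is $o(\alpha)$ when $\lambda>\kappa/\gamma$. Thus $\mathcal E(\sigma')=o(\alpha a^2)$.

(b) Let $\pi$ be uniform on $\{-a,a\}$, and let $\varphi$ be the standard normal density. Then $\hat x=a\tanh(\beta ay)$, and $y$ has density $e^{-a^2/2}\varphi(y)\cosh(ay)$. Using $Q=2\mathbb E(\mu[U]-\nu_1[U])$ and substituting $z=ay$, we find

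$$Q=\frac2a\,e^{-a^2/2}\int z(\tanh z-\tanh\beta z)\cosh z\ \varphi(z/a)\,dz,$$

$$\mathcal E(1)=a\,e^{-a^2/2}\int\frac{\varphi(z/a)}{\cosh z}\,dz .$$

Since $\beta>1/2$, both integrals have finite positive limits as $a\to\infty$. So $Q/\mathcal E(1)=O(a^{-2})$. ∎

Theorem 2.3 gives no rate in the image size. For arbitrary distributions, exponentially many independent patches are needed by any method, as the following example shows.

Let $\pi$ be uniform on $M=\lfloor e^{n/100}\rfloor$ independent $N(0,\sigma^2\mathrm{Id})$ points. Since $1/100<\frac12\log\frac54$, Shannon's random coding theorem gives $\mathcal E(2\sigma)=o(n\sigma^2)$ on average over these points. On the other hand, $\lfloor M^{1/3}\rfloor$ independent draws from $\pi$ select distinct points with probability tending to one. On that event, averaged over $\pi$, they have the law of a sample from $N(0,\sigma^2\mathrm{Id})$, for which $\mathcal E(\sigma/2)=n\sigma^2/5$. No statistic of so few patches can therefore lie, with high probability and for all distributions, between fixed positive multiples of $\mathcal E(\sigma/2)$ and $\mathcal E(2\sigma)$.

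## 6 CONCLUSIONS

We have given a precise form to the link between similarity and restoration proposed in (Hu et al., 2012). Under Gaussian noise, the geometric mean of the degree of similarity gives an upper bound on the optimal error, which is sharp for large patches, and gives no lower bound. Its growth rate bounds the optimal error from both sides, for every patch distribution of finite variance and every patch size, up to constant factors and an arbitrarily small shift of the noise level. The corrected NL-means filter attains the upper bound.

For mixed noise we have proved a two-sided bound only in terms of clean patches, and with a wider window. An analogue of Theorem 2.1 for patches containing impulses is not proved here.
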